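# Nonmonotone Smoothing and Resonance in Accelerated Inertial Dynamics for Convex Supremum Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the smoothing parameter in an inertial system with damping $\alpha/t$, $\alpha>3$, has to decrease monotonically. For the dual-penalty smoothing of a convex supremum function, a nonincreasing schedule $\mu(t)=\mathcal O(t^{-r})$ is known to give the accelerated rate and convergent trajectories as soon as $r>2$. We show that without monotonicity the critical exponent is $6$. The $\mathcal O(t^{-2})$ rate is guaranteed along bounded trajectories if and only if $r\ge6$. These trajectories converge weakly if $r>6$ and may fail to converge for every $r<6$. For polyhedral objectives on $\mathbb R^d$, the accelerated rate is guaranteed if and only if $r\ge 6-2^{2-d}$, and we find the exact worst-case rate below this threshold. The counterexamples use log-sum-exp smoothing and a schedule that differs from $t^{-r}$ by an arbitrarily small relative amount.

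## 1 Introduction

Many nonsmooth convex objectives, including pointwise maxima, polyhedral norms and worst-case expectations, are suprema of smooth functions. We consider the problem

$$\min_{x\in\mathcal H}\ \varphi(x):=\max_{\lambda\in Q}\sum_{i=1}^m\lambda_ig_i(x),\tag{1}$$

where $\mathcal H$ is a real Hilbert space, the $g_i$ are smooth and convex, and $Q\subset\mathbb R^m_+$ is compact and convex. A strongly convex penalty $\mathcal D$ on the dual variable gives Nesterov's smoothing [10],

$$\varphi_\mu(x):=\max_{\lambda\in Q}\Big\{\sum_{i=1}^m\lambda_ig_i(x)-\mu\mathcal D(\lambda)\Big\}.\tag{2}$$

Adly, Maulén and Vilches [1] insert this family into the vanishing-damping equation of [14]:

$$\ddot x(t)+\frac\alpha t\dot x(t)+\nabla\varphi_{\mu(t)}(x(t))=0,\qquad t\ge t_0>0.\tag{3}$$

They prove that solutions are global for every positive $C^1$ schedule $\mu$. If $\mu$ is also nonincreasing, $t\mu(t)$ is integrable and $\alpha>3$, they obtain $\varphi(x(t))-\min\varphi=o(t^{-2})$ and weak convergence of $x(t)$. Qu and Bian [12] had reached these conclusions, under the same assumptions on $\mu$, for abstract smoothings with globally Lipschitz gradients.

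Monotonicity is thus absent from the existence theory of [1] but present in its asymptotic theory, where it gives a sign to the term containing $\dot\mu$. Is it needed? Since $\varphi_\mu$ is always within $\mathcal O(\mu)$ of $\varphi$, one might expect only the size of $\mu$ to matter. The question concerns any rule that adjusts $\mu$ according to the current state, and to our knowledge it has not been raised.

We assume only that $0<\mu(t)\le ct^{-r}$. The answer involves the numbers

$$\kappa_d(r):=\frac{2^d(r-2)+2}{2^{d+1}-1},\qquad r_d:=6-2^{2-d}\qquad(d\ge1).\tag{4}$$

Note that $\kappa_d(r_d)=2$, that $r_1,r_2,r_3,\ldots=4,5,\frac{11}2,\ldots$, and that $\kappa_d(r)\downarrow\frac r2-1$ as $d\to\infty$. Our contributions are the following.

- For general data and $\alpha>3$, bounded trajectories have value gap $\mathcal O(t^{1-r/2})$ if $r\le6$. If $r>6$, the gap is $o(t^{-2})$ and they converge weakly (Theorem 3.1).
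- For polyhedral data in dimension $d$, every trajectory has value gap $\mathcal O(t^{-\kappa_d(r)})$, provided $\kappa_d(r)<2\alpha/3$ (Theorem 3.2).
- The exponent $\kappa_d(r)$ is attained for every $d$, $r$ and $\alpha$. For $r<r_d$ there is also a bounded nonconvergent trajectory in dimension $d+1$ (Theorem 4.1).

Standard perturbation results for the vanishing-damping equation [3] require an error in the force that is integrable with weight $t$. They do not cover our setting because, near a kink, multiplying $\mu$ by a fixed factor changes the force by an amount of order one. The accumulation of oracle errors in accelerated algorithms [5, 13] is a discrete relative of Theorem 3.1, but those estimates depend on a step size and do not involve the dimension. The exponent $2\alpha/3$ is that of the unsmoothed dynamics for $\varphi=|\cdot|$; see [2].

Our examples borrow two classical ideas: a forcing timed to the solution, as in Littlewood [7], and acceleration by a moving wall, as in the Fermi–Ulam model [15]. Tilted walls near a segment of minimizers also appear in the nonconvergence examples of [16], which concern a fixed smooth objective and small damping. The new mechanism is a transfer of energy through $d$ separated time scales, together with a matching upper bound.

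Section 2 fixes the framework. Section 3 contains the upper bounds, and Section 4 shows that they are sharp. The two longer proofs are in the Appendix.

## 2 Preliminaries and the Penalty Framework

### 2.1 Notation and auxiliary results

The letter $C$ denotes constants that may change from line to line, $|J|$ is the length of an interval $J$, and $\Delta_n$ is the probability simplex in $\mathbb R^n$. We use two classical results.

*Opial's lemma* [11]. Let $\emptyset\ne S\subset\mathcal H$. If $\|x(t)-x^*\|$ has a limit for every $x^*\in S$, and all weak sequential cluster points of $x(\cdot)$ lie in $S$, then $x(t)$ converges weakly to a point of $S$.

*Hoffman's bound* [6]. If $\varphi$ is a maximum of finitely many continuous affine functions and $S=\operatorname{argmin}\varphi\neq\emptyset$, then $\operatorname{dist}(x,S)\le C(\varphi(x)-\min\varphi)$ for all $x$.

**Lemma 2.1.** *Let $p$ be integrable on $[t_1,t_2]\subset(0,\infty)$, and suppose that $\int_T^{T'}p\le AT^{-\kappa}$ whenever $t_1\le T\le T'\le\min\{2T,t_2\}$. Then, for $\beta\ge0$ with $\beta\ne\kappa$,*

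$$\int_{t_1}^{t_2}t^\beta p(t)\,dt\le C_{\beta,\kappa}\,A\max\{t_1^{\beta-\kappa},t_2^{\beta-\kappa}\}.$$

*Proof.* By the second mean value theorem, $\int_T^{T'}t^\beta p=T'^\beta\int_\xi^{T'}p$ for some $\xi\in[T,T']$. This is at most $CAT^{\beta-\kappa}$. Sum over $T=2^it_1$. ∎

### 2.2 Penalty framework

**Hypothesis H1.** The set $Q\subset\mathbb R^m_+$ is nonempty, compact and convex. The penalty $\mathcal D$ is lower semicontinuous and strongly convex, with $0\le\mathcal D\le\mathcal C$ on $Q$. Each $g_i$ is convex and differentiable, with gradient Lipschitz on bounded sets. The set $S:=\operatorname{argmin}\varphi$ is nonempty.

**Hypothesis H2.** The schedule $\mu$ is of class $C^1$, and $0<\mu(t)\le ct^{-r}$ for some $c,r>0$.

By [1, Proposition 2.1], the maximizer $\lambda^\mu(x)$ in (2) is unique, and $\varphi_\mu$ is convex with $\nabla\varphi_\mu=\sum_i\lambda^\mu_i\nabla g_i$ and $0\le\varphi-\varphi_\mu\le\mathcal C\mu$. Hence

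$$\varphi(y)\ge\varphi(x)+\langle\nabla\varphi_\mu(x),y-x\rangle-\mathcal C\mu\qquad(x,y\in\mathcal H).\tag{5}$$

By [1, Theorem 3.1], for $\alpha>0$ equation (3) has a unique global $C^2$ solution for any initial data. Along a solution we set

$$f(t):=\varphi(x(t))-\min\varphi,\qquad \eta(t):=\nabla\varphi_{\mu(t)}(x(t)),\qquad W:=\tfrac12\|\dot x\|^2+f.$$

The function $f$ is locally Lipschitz, and almost everywhere

$$\dot W=-\frac\alpha t\|\dot x\|^2+p,\qquad p:=\dot f-\langle\eta,\dot x\rangle.\tag{6}$$

Thus $p$ is the power supplied by the smoothing. We will estimate its integral without differentiating $\mu$.

## 3 Inertial dynamics with nonmonotone smoothing

### 3.1 General data

The first estimate compares $f$ with its average over a short preceding interval.

**Proposition 3.1.** *Assume H1 and H2, and let $t_0+1\le T\le T'\le2T$. Let $L\ge1$ bound $\|\dot x\|$, $\|\ddot x\|$ and $\|\eta\|$ on $[t_0,T']$, as well as the Lipschitz constant of $\varphi$ on $x([t_0,T'])$. Then*

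$$\int_T^{T'}p\,dt\le(2+c\,\mathcal C)\,L\,T^{1-r/2}.$$

*Proof.* Put $h:=T^{-r/2}/L\le1$. For $t\in[T,T']$, inequality (5) and Taylor's formula give

$$f(t-h)\ge f(t)-h\langle\eta(t),\dot x(t)\rangle-\tfrac12L^2h^2-c\,\mathcal CT^{-r}.$$

With $\bar f(t):=h^{-1}\int_{t-h}^tf$, this becomes

$$p\le\frac d{dt}(f-\bar f)+\Big(\frac12+c\,\mathcal C\Big)LT^{-r/2}.$$

Since $f$ is $L^2$-Lipschitz, $|f-\bar f|\le\frac12L^2h=\frac12LT^{-r/2}$. Integration gives the result. ∎

We insert this estimate into the Lyapunov functional used for smooth objectives in [3, 8, 14].

**Theorem 3.1.** *Assume H1 and H2, let $\alpha>3$, and let $x$ be a bounded solution of (3).*

*(i) If $r\le6$, then $W(t)=\mathcal O(t^{1-r/2})$.*

*(ii) If $r>6$, then $W(t)=o(t^{-2})$ and $x(t)$ converges weakly to a point of $S$.*

*If $r>6$ and the $\nabla g_i$ grow at most linearly, then every solution is bounded.*

*Proof.* Fix $x^*\in S$ and $\beta\in(2,\alpha-1)$, and define

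$$\mathcal E:=t^2f+\tfrac12\|\beta(x-x^*)+t\dot x\|^2+\tfrac12\beta(\alpha-1-\beta)\|x-x^*\|^2.$$

Using (3),

$$\dot{\mathcal E}=2tf-\beta t\langle\eta,x-x^*\rangle-(\alpha-1-\beta)t\|\dot x\|^2+t^2p.$$

By (5), $\langle\eta,x-x^*\rangle\ge f-\mathcal C\mu$. Hence, for some $c_0>0$,

$$\dot{\mathcal E}\le-2c_0tW+t^2\tilde p,\qquad\tilde p:=p+\beta\mathcal C\mu/t.\tag{7}$$

Proposition 3.1 holds for $\tilde p$ as well, with a larger constant.

Suppose that $x$ is bounded. Then $\eta$ is bounded, and integrating $(t^\alpha\dot x)'=-t^\alpha\eta$ gives

$$x(t+1)-x(t)=\dot x(t)\int_t^{t+1}(t/s)^\alpha ds+\mathcal O(1).$$

So $\dot x$ and $\ddot x$ are bounded, and $L$ can be chosen independently of time.

(i) We have $\mathcal E\le2t^2W+C$ and $t^2W\le2\mathcal E+C$. Thus (7) gives

$$(t^{c_0}\mathcal E)'\le Ct^{c_0-1}+t^{c_0+2}\tilde p.$$

Lemma 2.1 with $\kappa=r/2-1$ yields $\mathcal E=\mathcal O(t^{3-r/2})$, which proves (i).

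(ii) By Lemma 2.1, the integrals of $t^2p$ and $t^2\tilde p$ over $[t_1,t_2]$ are at most $Ct_1^{3-r/2}$, uniformly in $t_2$. This bound tends to zero as $t_1\to\infty$. Since $\mathcal E\ge0$, inequality (7) shows that $\mathcal E$ has a finite limit and that $tW$ is integrable.

By (6), $(t^2W)'\le2tW+t^2p$, so $t^2W$ also has a limit. This limit is zero because $tW$ is integrable. Therefore $\mathcal E=\frac12\beta(\alpha-1)\|x-x^*\|^2+o(1)$, and $\|x-x^*\|$ converges. Weak cluster points belong to $S$ by lower semicontinuity, and Opial's lemma applies.

For the last assertion, let $\mathcal E^*(t):=\max_{[t_0,t]}\mathcal E$. Under linear growth we may take $L=C(1+\sqrt{\mathcal E^*(t)})$ on $[t_0,t]$. Then (7) and Lemma 2.1 give $\mathcal E^*(t)\le C(1+\sqrt{\mathcal E^*(t)})$. Hence $\mathcal E$ and $x$ are bounded. ∎

### 3.2 Polyhedral data

For piecewise affine objectives, the dimension limits the power that the smoothing can supply.

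**Hypothesis H3.** The set $Q$ is a polytope with vertices $q_1,\dots,q_n$, the $g_i$ are affine, and $\mathcal D$ is Hölder continuous on $Q$.

The entropic and quadratic penalties are Hölder continuous. Under H3,

$$\varphi=\max_{j}\ell_j,\qquad \ell_j(x):=\sum_i(q_j)_ig_i(x)=\langle a_j,x\rangle+b_j.$$

The *rank* of a set of indices $I$ is the dimension of $V_I:=\operatorname{span}\{a_i-a_j:i,j\in I\}$. The rank of the problem is that of $\{1,\dots,n\}$. It is at most $\min\{\dim\mathcal H,\dim Q\}$.

**Proposition 3.2.** *Assume H1–H3 with rank at most $d$, and let $\alpha>0$. There is a constant $C$ such that every solution of (3) satisfies*

$$\int_T^{T'}p\,dt\le C\,T^{-\kappa_d(r)}\qquad(t_0+1\le T\le T'\le2T).$$

*Proof.* See Appendix A.1. ∎

To turn this into a rate, we anchor the energy at the projection of $x(t)$ onto $S$, as in [4].

**Theorem 3.2.** *Assume H1–H3 with rank at most $d$, and let $\alpha>0$. If $\kappa_d(r)<2\alpha/3$, then every solution of (3) satisfies*

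$$\varphi(x(t))-\min\varphi+\tfrac12\|\dot x(t)\|^2=\mathcal O\big(t^{-\kappa_d(r)}\big).$$

*In particular, let $\alpha>3$. If $r\ge r_d$, then $W=\mathcal O(t^{-2})$. If $r>r_d$, then $W=o(t^{-2})$, and the trajectory has finite length and converges strongly to a point of $S$.*

*Proof.* Write $\kappa=\kappa_d(r)$, and note that $-1<\kappa\le r$. Proposition 3.2, Lemma 2.1 and (6) first give $W=\mathcal O(t)$.

Let $u:=x-\operatorname{proj}_S(x)$ and $q:=\langle u,\dot x\rangle$. By Hoffman's bound, $|q|\le CW^{3/2}\le Ct^{1/2}W$. The map $\mathrm{Id}-\operatorname{proj}_S$ is nonexpansive, so (3) and (5) give, almost everywhere,

$$\dot q\le\|\dot x\|^2-\frac\alpha tq-f+\mathcal C\mu.$$

Set $\beta:=2\alpha/3$ and $\mathcal V:=W+\beta q/t=(1+o(1))W$. Since $\alpha-\beta=\beta/2$,

$$\dot{\mathcal V}\le-\frac\beta tW-\frac{\beta(\alpha+1)}{t^2}q+p+\frac{\beta\mathcal C\mu}t.$$

Fix $\beta'$ with $\max\{\kappa,0\}<\beta'<\beta$. For large $t$ we obtain $(t^{\beta'}\mathcal V)'\le t^{\beta'}(p+\beta\mathcal C\mu/t)$. Proposition 3.2 and Lemma 2.1 now give $\mathcal V=\mathcal O(t^{-\kappa})$.

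Finally, H2 remains true when $r$ is decreased. For $\alpha>3$ we may therefore assume $\kappa=2$ if $r\ge r_d$, and $2<\kappa<2\alpha/3$ if $r>r_d$. In the second case $\|\dot x\|$ is integrable. ∎

## 4 Application: resonance in log-sum-exp smoothing

We now show that the preceding exponents are sharp for the most common smoothing. A sum $\sum_{k=1}^l|y_k|$, with each $y_k$ affine, is the maximum of the $2^l$ affine functions $\sum_k\pm y_k$. Take $Q=\Delta_{2^l}$ and $\mathcal D(\lambda)=\sum_i\lambda_i\log(2^l\lambda_i)$. Then H1 and H3 hold, and (2) equals $\sum_k\mu\log\cosh(y_k/\mu)$.

**Example 4.1.** On $\mathbb R^d$, let $y_1:=x_1$, let $y_k:=x_k-\frac12x_{k-1}$ for $2\le k\le d$, and put

$$\varphi(x):=\sum_{k=1}^d|y_k|.$$

This is a norm, so $S=\{0\}$.

**Example 4.2.** On $\mathbb R^d\times\mathbb R$, for $\varepsilon>0$, put

$$\varphi(x,z):=\sum_{k=1}^d|y_k|+|y_+|+|y_-|,\qquad y_\pm:=\frac{z\mp1}{2\varepsilon}-\frac{x_d}2.$$

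Here $S=\{0\}\times[-1,1]$.

Given $\delta\in(0,1)$, we consider $C^1$ schedules with

$$(1-\delta)\,t^{-r}\le\mu(t)\le t^{-r}.\tag{8}$$

**Theorem 4.1.** *Let $\alpha>0$, $r>0$, $\delta\in(0,1)$ and $d\ge1$.*

*(i) In Example 4.1, there are a schedule satisfying (8), a solution of (3) and a constant $K>0$ such that*

$$\lim_{t\to\infty}t^{\kappa_d(r)}W(t)=\limsup_{t\to\infty}\,t^{\kappa_d(r)}\varphi(x(t))=K.$$

*(ii) In Example 4.2, let $r<r_d$ and let $\varepsilon$ be small enough. There are a schedule satisfying (8) and a solution of (3) with $x(t)\to0$, $\liminf z(t)=-1$ and $\limsup z(t)=1$.*

*Proof.* See Appendix A.2. ∎

**Remark 1.** The idea of the construction is as follows. The coordinate $x_k$ oscillates with energy $E_k$ and period of order $\sqrt{E_k}$. Each time $x_1$ crosses its kink, the schedule can give it an energy of order $E_0\approx t^{-r}$. The kink of $x_k$ is located at $x_{k-1}/2$, so a well-timed crossing transfers to $x_k$ an energy of order $E_{k-1}$. If the same power passes through every coordinate and is finally absorbed by the damping, then

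$$E_0/\sqrt{E_1}\approx E_1/\sqrt{E_2}\approx\dots\approx E_{d-1}/\sqrt{E_d}\approx E_d/t,$$

which gives $E_d\approx t^{-\kappa_d(r)}$. The work in the proof is to time all the crossings with the single scalar control $\mu$.

**Corollary 4.1.** *Fix $\alpha>3$ and $r>0$, and allow every schedule satisfying H2.*

*(i) The value gap is $\mathcal O(t^{-2})$ for all data satisfying H1 and all bounded solutions if and only if $r\ge6$.*

*(ii) All these solutions converge weakly if $r>6$. This fails for every $r<6$.*

*(iii) The value gap is $\mathcal O(t^{-2})$ for all data on $\mathbb R^d$ satisfying H1 and H3, and all solutions, if and only if $r\ge6-2^{2-d}$.*

*Proof.* The positive statements are Theorems 3.1 and 3.2. If $r<6$, choose $r'$ and $d$ with $\max\{r,2\}<r'<r_d$, and apply Theorem 4.1 with exponent $r'$. Both solutions are bounded and $0<\kappa_d(r')<2$, which completes (i) and (ii). For (iii), apply Theorem 4.1(i) with exponent $r$. ∎

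**Remark 2.** Taking $r$ slightly above $2$ and $d$ large shows that integrability of $t\mu(t)$, without monotonicity, guarantees no power rate at all. If $r<2-2^{1-d}$, then $\kappa_d(r)<0$. The solution in Theorem 4.1(i) is then unbounded, although $\varphi$ is a norm and $\mu(t)\to0$.

## 5 Concluding Remarks

The monotonicity assumption of [1, 12] cannot be removed, and neither a large $\alpha$ nor a small relative oscillation of $\mu$ compensates for it. It can be exchanged for faster decay: the critical exponent rises from $2$ to $6$ in general, and to $6-2^{2-d}$ for polyhedral problems in dimension $d$.

These are worst-case results in continuous time, and each resonant schedule is built together with its solution. We have not decided whether trajectories converge at the endpoint $r=6$, or whether boundedness in Theorem 3.1(ii) is automatic when the gradients grow superlinearly. It would also be interesting to find the threshold for a maximum of a fixed number of nonlinear functions.

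## A Appendix

### A.1 Proof of Proposition 3.2

Triangulate $Q$ using only its vertices (see [9]). This gives $\lambda^{\mu(t)}(x(t))=\sum_jw_j(t)q_j$ with $w(t)\in\Delta_n$ measurable. Let $e_j:=\varphi(x)-\ell_j(x)\ge0$ along the solution. Then

$$\eta=\sum_jw_ja_j,\qquad p=\sum_jw_j\dot e_j.$$

Moving the weight $w_j$ to a vertex that attains the maximum in (1) increases the linear part of (2) by $w_je_j$. By optimality, $w_je_j\le C\mu w_j^\gamma$, where $\gamma\in(0,1)$ is a Hölder exponent of $\mathcal D$. With $\nu:=cT^{-r}$, it follows that on $[T,2T]$

$$w_j\le\omega(e_j/\nu),\qquad\omega(e):=\min\{1,(C/e)^{1/(1-\gamma)}\}.$$

The function $\omega$ is nonincreasing and integrable on $[0,\infty)$.

Divide $x$, $b_j$ and $e_j$ by $\nu$, and divide time by $\sqrt\nu$. This divides $\int p\,dt$ by $\nu$. Keeping the same letters, we have

$$\ddot x+\frac\alpha t\dot x=-\sum_jw_ja_j,\qquad w_j\le\omega(e_j)\tag{9}$$

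on an interval $J_0$ with $|J_0|\le T/\sqrt\nu$ and $\int_{J_0}dt/t\le1$. Define

$$\theta_0:=0,\qquad\theta_k:=\frac2{3-\theta_{k-1}}=\frac{2^{k+1}-2}{2^{k+1}-1}.$$

Since $\kappa_d(r)=r-\theta_d(1+r/2)$, Proposition 3.2 is the case $I=\{1,\dots,n\}$, $\Lambda=0$ of the next lemma.

**Lemma A.1.** *Let $I$ have rank at most $k$. Let $J\subset J_0$ be a compact interval on which $\min_{j\in I}e_j\equiv0$ and $\int_J\sum_{j\notin I}w_j\le\Lambda$. Then $p_I:=\sum_{j\in I}w_j\dot e_j$ satisfies*

$$\int_Jp_I\,dt\le C(1+|J|)^{\theta_k},$$

*where $C$ depends only on $(a_j)$, $\omega$, $\alpha$ and $\Lambda$. In particular, $C$ does not depend on $(b_j)$.*

*Proof.* We use induction on $k$. If $k=0$, the $e_j$ with $j\in I$ are constant on $J$, so $p_I=0$.

Let $I$ have rank $k\ge1$. Let $P$ be the orthogonal projection onto $V_I$, and set

$$z:=Px,\qquad G:=\max_j\|a_j\|,\qquad\psi(z):=\max_{j\in I}\{\langle a_j,z\rangle+b_j\}\quad(z\in V_I).$$

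For $j\in I$ we have $e_j=\psi(z)-\langle a_j,z\rangle-b_j$ on $J$, so $|\dot e_j|\le2G\|\dot z\|$. Projecting (9) and integrating gives, for $t,t'\in J$,

$$\|\dot z(t')-\dot z(t)\|\le C\big(\|\dot z(t)\|\,|\log(t'/t)|+|t'-t|\big).\tag{10}$$

Moreover, $U:=\frac12\|\dot z\|^2+\psi(z)$ satisfies

$$\Big|\dot U+\frac\alpha t\|\dot z\|^2-p_I\Big|\le2G\|\dot z\|\sum_{j\notin I}w_j.\tag{11}$$

*Step 1. If an interval $J'\subset J$ satisfies $|J'|\le A(1+\min_{J'}\|\dot z\|)$, then $\int_{J'}p_I\le C_A(1+|J'|)^{\theta_{k-1}}$.*

By compactness, there is $\rho>0$ such that $\max_{i,j\in K}\langle a_i-a_j,u\rangle>n\rho$ for every $K\subset I$ of rank $k$ and every unit vector $u\in V_I$. For a small constant $\epsilon_0$, cut $J'$ into a bounded number of pieces, each with length at most $\epsilon_0(1+\min_{J'}\|\dot z\|)$ and with $\int dt/t\le\epsilon_0$.

Consider one piece, with initial speed $v$. If $v\le1$, its length and its speed are bounded, so it contributes at most $C$. If $v>1$, write its initial velocity as $vu$. By (10), $\|\dot z-vu\|\le\rho v/(4G)$ throughout the piece, provided $\epsilon_0$ is small.

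Order the numbers $\langle a_j,u\rangle$, $j\in I$, and split $I$ into groups at every gap larger than $\rho$. By the choice of $\rho$, each group has rank at most $k-1$. If $i$ belongs to a higher group than $j$, then $\langle a_i-a_j,\dot z\rangle\ge\rho v/2\ge\rho/2$. Hence the maxima of the $\ell_j(x(t))$ over two different groups coincide at most once. The piece therefore splits into at most $n^2$ intervals, on each of which a single group $K$ attains the overall maximum.

On such an interval, each $e_j$ with $j\in I\setminus K$ is monotone, with $|\dot e_j|\ge\rho/2$. Consequently,

$$\int w_j|\dot e_j|\,dt\le\|\omega\|_{L^1},\qquad\int w_j\,dt\le2\|\omega\|_{L^1}/\rho.$$

The first bound controls the integral of $p_I-p_K$. The second allows us to apply the induction hypothesis to $K$, with $\Lambda+2n\|\omega\|_{L^1}/\rho$ in place of $\Lambda$. This proves Step 1.

Now define $R\ge1$ by $R^{3-\theta_{k-1}}=1+|J|$, so that $R^2=(1+|J|)^{\theta_k}$. Call $t\in J$ *cold* if $\psi$ is bounded below and $U(t)-\inf\psi\le C_1R^2$. The constant $C_1$ is chosen in the next step.

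*Step 2. If an interval $J'\subset J$ has $|J'|\le R$ and contains a time $\bar t$ that is not cold, then $\int_{J'}p_I\le CR^{\theta_{k-1}}$.*

If $\|\dot z\|\ge R$ on $J'$, use Step 1. Otherwise (10) gives $\|\dot z\|\le C_2R$ on $J'$, so each $e_j$, $j\in I$, varies there by at most $2GC_2R^2$. Let

$$K:=\{j\in I:e_j(\bar t)\le(2GC_2+1)R^2\}.$$

For $j\in I\setminus K$ we have $e_j\ge R^2$ on $J'$. Hence

$$\int_{J'}\sum_{j\notin K}w_j\le\Lambda+nR\,\omega(R^2)\le\Lambda+n\|\omega\|_{L^1}.$$

If $0\in\operatorname{conv}\{Pa_j:j\in K\}$, the corresponding convex combination of affine functions is a constant minorant of $\psi$. It shows that $\inf\psi\ge\psi(z(\bar t))-(2GC_2+1)R^2$. With $C_1:=\frac12C_2^2+2GC_2+1$, the time $\bar t$ would then be cold.

So there is a unit vector $u\in V_I$ with $\langle a_j,u\rangle\ge c_1>0$ for all $j\in K$. There are finitely many sets $K$, so $c_1$ depends only on $(a_j)$. By (9),

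$$t^{-\alpha}\frac d{dt}\big(t^\alpha\langle\dot z,u\rangle\big)\le-c_1+(c_1+G)\sum_{j\notin K}w_j.$$

Let $t_*$ minimize $\|\dot z\|$ on $J'$. The weight $t^\alpha$ varies by a bounded factor on $J_0$, so integration between $t_*$ and $t$ gives

$$|t-t_*|\le C_3(1+\|\dot z(t)\|)\qquad(t\in J').\tag{12}$$

If $k\ge2$, split $J'$ at the points $t_*\pm2^i$, $i\ge0$. By (12), Step 1 applies to each part. Since $\theta_{k-1}>0$, the resulting geometric sum is at most $CR^{\theta_{k-1}}$.

If $k=1$, Step 1 handles the part $|t-t_*|\le C_3$. On each of the two remaining parts, $\dot z\neq0$ by (12), so the scalar $z$ is monotone. Each $e_j$, $j\in I$, is a convex function of $z$ and thus has at most two intervals of monotonicity there. Hence $\int w_j|\dot e_j|\le2\|\omega\|_{L^1}$ on each part. This proves Step 2.

*Step 3. Conclusion.* Let $J'\subset J$ be an interval with no cold time in its interior. Cutting it into pieces of length at most $R$ gives

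$$\int_{J'}p_I\le C(1+|J|/R)R^{\theta_{k-1}}\le CR^2.\tag{13}$$

If $J$ contains no cold time, we are done. Otherwise let $t_1$ and $t_2$ be its first and last cold times, and put $U^*:=\max_{[t_1,t_2]}U-\inf\psi$.

Integrate (11) up to a time where this maximum is attained, starting from the latest cold time not after it. By (13), $U^*\le CR^2+2G\Lambda\sqrt{2U^*}$, so $U^*\le CR^2$. Integrating (11) over $[t_1,t_2]$ now gives

$$\int_{t_1}^{t_2}p_I\le C_1R^2+2\alpha U^*+2G\Lambda\sqrt{2U^*}\le CR^2.$$

The two remaining parts of $J$ are covered by (13). ∎

### A.2 Proof of Theorem 4.1

Put $\sigma_k:=\tanh(y_k/\mu)$. In both examples, (3) contains the equations

$$\ddot x_k+\frac\alpha t\dot x_k=-\sigma_k+\tfrac12\sigma_{k+1}\qquad(1\le k\le d).\tag{14}$$

In Example 4.1, $\sigma_{d+1}=0$. In Example 4.2,

$$\sigma_{d+1}=\tanh(y_+/\mu)+\tanh(y_-/\mu),\qquad\ddot z+\frac\alpha t\dot z=-\frac{\sigma_{d+1}}{2\varepsilon}.$$

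We show by induction that the schedule can bring $x_1,\dots,x_k$ close to turning points at a prescribed time. This gives control of the energy of $x_{k+1}$, and through it of the phase of $x_{k+1}$.

**Scales.** Let $\nu(t):=t^{-r}$. Fix a smooth function $\chi\not\equiv0$ with values in $[0,1]$ and compact support in $(0,1)$, and set

$$c_\delta:=\int_0^1\Big(\tanh\frac u{1-\delta\chi(u)}-\tanh u\Big)du>0.$$

For a large constant $M$ and a function $N(t)$, define

$$E_0:=c_\delta\nu,\qquad N_1:=N,\qquad N_{k+1}:=M^2N_k^2,\qquad E_k:=N_kE_{k-1},\qquad T_k:=\sqrt{E_k}.$$

Then $E_k$ is a constant multiple of $\nu N^{2^k-1}$, and $T_{k+1}=MN_kT_k$ for $k\ge1$. We determine $N$ as follows.

- In Example 4.1 we require $T_{d+1}=t$. Then $E_d=Kt^{-\kappa_d(r)}$ for some $K>0$.
- In Example 4.2 we require $T_dT_{d+1}=1$. Then $T_{d+1}$ is a multiple of $t^{r/r_d}$, so $T_{d+1}=o(t)$ and $T_d\to0$.

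In both cases $N$ is a multiple of a positive power of $t$, and $|\dot E_k|\le(r+2)E_k/t$. Let $B_k:=N^{1/4}E_{k-1}$. For $1\le k\le d$ and large $t$,

$$\frac{T_k}t\le\frac1{MN_k},\qquad\frac{B_k}{T_k}\le N_k^{-3/4}T_k,\qquad\frac{B_k}{T_k}\le N^{-3/4}T_1.\tag{15}$$

The last inequality holds because $E_k/T_{k+1}=M^{-1}E_{k-1}/T_k$.

Below, the initial time is large, depending on $M$. The constants in $\mathcal O(\cdot)$ do not depend on $M$, and $o(\cdot)$ is uniform in all choices made. On intervals of length $o(t)$, every scale is constant up to a factor $1+o(1)$. A schedule on an interval is *admissible* if it is $C^1$, satisfies (8), and equals $\nu$ near both endpoints. Admissible schedules can be concatenated.

**Auxiliary systems.** For $0\le k\le d$, a *$k$-system* is obtained by replacing some of the $\sigma_j$, $j>k$, by bounded locally Lipschitz functions of time, position and $\mu$, in such a way that everywhere

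$$\big|\tfrac12\sigma_{k+1}-\beta\big|\le e^{-N^{1/8}}\quad\text{for a constant }\beta\in\{0,\pm\tfrac12\}.$$

Example 4.1 itself is a $d$-system. To *lock* $y_k$ on the side $\varsigma\in\{\pm1\}$ means to replace $\sigma_k$ by $\varsigma\tanh\max\{\varsigma y_k/\mu,N^{1/8}\}$. This produces a $(k-1)$-system. It has no effect on a solution along which $\varsigma y_k\ge N^{1/8}\nu$.

The state is *$k$-ready* if $\frac12E_j\le|x_j|\le2E_j$ and $|\dot x_j|\le T_j$ for $1\le j\le k$. We will also use the conditions

$$|x_j|\le8E_j,\qquad|\dot x_j|\le3T_j\qquad(1\le j\le k),\tag{16}$$

$$|x_j|=(1+o(1))E_j,\qquad\dot x_j=o(T_j)\qquad(1\le j\le k).\tag{17}$$

The induction concerns the following property.

> **$(P_k)$** In any $k$-system, let the state be $k$-ready at a large time $t'$. Let $\frac1{10}T_{k+1}\le\tau-t'\le20T_{k+1}$ and $s\in\{\pm1\}$. Then there is an admissible schedule on $[t',\tau]$ for which (16) holds throughout, (17) holds at $\tau$, and, if $k\ge1$, $x_k(\tau)$ has sign $s$.

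Property $(P_0)$ holds with $\mu=\nu$.

In a $k$-system with $k\ge1$, define

$$H:=\tfrac12\dot x_k^2+|x_k|-\beta x_k,\qquad F_\varsigma:=1-\varsigma\beta\in[\tfrac12,\tfrac32].$$

By (14),

$$\dot H=-\frac\alpha t\dot x_k^2+(\operatorname{sign}x_k-\sigma_k)\dot x_k+(\tfrac12\sigma_{k+1}-\beta)\dot x_k.\tag{18}$$

An *exit time on the side $\varsigma$* is a time at which $\varsigma x_k=B_k$, $\varsigma\dot x_k>0$, and the state is $(k-1)$-ready.

**Lemma A.2.** *Let $1\le k\le d$ and assume $(P_{k-1})$. In a $k$-system, let $t$ be an exit time or a time at which the state is $k$-ready. Suppose that $\frac15E_k\le H(t)\le\frac{15}4E_k$, and let $\varsigma:=\operatorname{sign}x_k(t)$. For either choice of sign, there is an admissible schedule leading to an exit time $t^+$ on the side $-\varsigma$, with*

$$H(t^+)-H(t)=\big(\pm1+\mathcal O(1/M)+o(1)\big)E_{k-1}.\tag{19}$$

*On $[t,t^+]$, (16) holds and $H=H(t)+o(E_k)$. Moreover, $\frac1{10}T_k\le t^+-t\le20T_k$. If $t$ is an exit time, then*

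$$t^+-t=2\sqrt{2H(t)}/F_\varsigma+\mathcal O(N_k^{-3/4}T_k).\tag{20}$$

We call this passage from $t$ to $t^+$ a *cycle*.

*Proof.* *The flight.* Let $\xi$ solve $\ddot\xi+\frac\alpha t\dot\xi=-F_\varsigma$ with the initial data of $\varsigma x_k$. Let $\tau>t$ be the time at which $\xi$ descends to $B_k(t)$. The damping changes the acceleration by $\mathcal O(T_k/t)$. Comparison with the undamped parabola gives $\frac13T_k\le\tau-t\le12T_k$. By (15), it also gives (20) with $\tau$ in place of $t^+$ when $t$ is an exit time.

Lock $y_k$ on the side $\varsigma$, and apply $(P_{k-1})$ on $[t,\tau]$ with a sign $s$ of our choice. Whatever the schedule, $\varsigma x_k-\xi$ and its derivative are smaller than any power of $1/t$. Thus

$$\varsigma y_k\ge\tfrac12B_k-4E_{k-1}\ge N^{1/8}\nu,$$

so the lock has no effect. By (18) and (15), $H$ changes on $[t,\tau]$ by $\mathcal O(T_k^3/t)=\mathcal O(E_{k-1}/M)$.

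*The crossing.* At time $\tau$ we have $\varsigma\dot x_k\le-T_k/2$. In the $k$-system, the accelerations of $x_1,\dots,x_k$ are bounded. Hence $\varsigma x_k$ decreases monotonically to $-B_k$, which it reaches at a time $t^+$ with

$$t^+-\tau=\mathcal O(B_k/T_k)=o(T_1).$$

The estimates (17) for $j\le k-1$ persist over so short a time. In particular, $t^+$ is an exit time. On $[\tau,t^+]$, $H$ varies by $\mathcal O(B_k)=o(E_k)$, and (18) gives

$$H(t^+)-H(\tau)=\int_\tau^{t^+}(\operatorname{sign}x_k-\sigma_k)\dot x_k\,dt+o(E_{k-1}).$$

If $k\ge2$, take $\mu=\nu$ on $[\tau,t^+]$. There $x_{k-1}=(s+o(1))E_{k-1}$ and $\nu=o(E_{k-1})$. We may therefore replace $\sigma_k$ by $\operatorname{sign}(x_k-sE_{k-1}/2)$ in the integral, with error $o(E_{k-1})$. The integral equals $(-\varsigma s+o(1))E_{k-1}$.

If $k=1$, put $u:=x_1/\nu$ and use the feedback $\mu=\nu(1-\delta\chi(-su))$. Along the resulting solution, this is an admissible function of time. We have $\dot x_1=(1+o(1))\nu\dot u$, and the function $\operatorname{sign}u-\tanh u$ is odd and integrable. Since $B_1/\nu\to\infty$, the integral equals $(-\varsigma s+o(1))c_\delta\nu=(-\varsigma s+o(1))E_0$.

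In both cases the choice of $s$ gives either sign in (19). Finally, (16) for $j=k$ follows from $H\le4E_k$. ∎

**Regulating the energy.** Let $H^*\le2E_k$ be a positive target, either constant or equal to $E_k(t)$. It changes by $\mathcal O(E_{k-1}/M)$ during a cycle. We now fix $M\ge3000$ so large that this change and the $\mathcal O(1/M)$ error in (19) together amount to at most $E_{k-1}/4$. If each cycle is run with the sign of $H^*-H$, then

$$|H-H^*|(t^+)\le\max\big\{|H-H^*|(t)-\tfrac12E_{k-1},\ 2E_{k-1}\big\},\tag{21}$$

where $E_{k-1}$ may be evaluated at any time of the cycle.

**Lemma A.3.** *Property $(P_k)$ holds for every $k\le d$ such that $T_{k+1}=o(t)$.*

*Proof.* Let $k\ge1$ and assume $(P_{k-1})$. A $k$-ready state has $\frac14E_k\le H\le\frac72E_k$.

*Adjusting the energy.* Run cycles with the constant target $H_1:=F_sE_k(\tau)$. Each cycle moves $H$ toward $H_1$ and overshoots by at most $2E_{k-1}$, so Lemma A.2 remains applicable. By (21), $|H-H_1|\le2E_{k-1}$ after at most $7N_k$ cycles. These take a time at most $150N_kT_k\le T_{k+1}/20$. Continue until the first exit time $t''$ on the side $s$ after $\tau-N_k^{2/3}T_k$. Then $\tau-t''=(1+o(1))N_k^{2/3}T_k$.

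*Adjusting the phase.* Put

$$L_n:=2n(F_+^{-1}+F_-^{-1})+F_s^{-1}.$$

Let $n$ be the largest integer with $L_n\sqrt{2H_1}\le\tau-t''$, and define $H_2$ by $L_n\sqrt{2H_2}=\tau-t''$. Then $n$ is of order $N_k^{2/3}$, and $H_2=H_1(1+\mathcal O(1/n))$.

Run $2n$ cycles with target $H_2$. By (21), at the exit times we have $|H-H_2|=\mathcal O(E_k/n)$ for the first $\mathcal O(N_k/n)$ cycles, and $|H-H_2|=\mathcal O(E_k/N_k)$ afterwards. By (20), the total duration is

$$2n(F_+^{-1}+F_-^{-1})\sqrt{2H_2}+\mathcal O\big(N_k/n^2+nN_k^{-3/4}\big)T_k.$$

The error is $\mathcal O(N_k^{-1/12}T_k)=o(T_k)$. We have thus reached an exit time on the side $s$, and the time remaining until $\tau$ is $\sqrt{2H_2}/F_s+o(T_k)$. Up to $o(T_k)$, this is the time needed to reach the top of the next flight.

Lock $y_k$ on the side $s$ and apply $(P_{k-1})$ up to time $\tau$. As in Lemma A.2, the lock has no effect. At $\tau$ we obtain $\dot x_k=o(T_k)$ and $sx_k=H_2/F_s+o(E_k)=(1+o(1))E_k$, together with (17) for $j<k$. ∎

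In both of the following proofs we prescribe the state at a large time. Before that time we set $\mu=\nu$ and solve (3) backward to $t_0$, which is possible because the forces are bounded.

**Proof of Theorem 4.1(i).** Here $\beta=0$, and $(P_{d-1})$ holds by Lemma A.3. Start at an exit time for $k=d$ with $H=E_d$, and run cycles forever with target $H^*=E_d(t)$. Each cycle lasts at least $T_d/10$, so the exit times tend to infinity.

By (21) and Lemma A.2, $H=(1+o(1))E_d$ at all times. By (16), $W=H+\mathcal O(E_{d-1})$. Hence $W\sim E_d=Kt^{-\kappa_d(r)}$. In every cycle there is a time with $\dot x_d=0$, and at that time $\varphi(x)=(1+o(1))E_d$. ∎

**Proof of Theorem 4.1(ii).** Now both $(P_{d-1})$ and $(P_d)$ hold. Suppose that at a large time $t'$

$$\text{the state is $d$-ready},\qquad\tfrac15E_d\le z+1\le E_d,\qquad v:=\dot z/T_d\in[1-\varepsilon,1+\varepsilon].\tag{22}$$

We steer the solution to a state satisfying (22) with $-z$ in place of $z$.

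*Crossing the segment.* Let $\tau$ be the time at which the solution of $\ddot\zeta+\frac\alpha t\dot\zeta=0$, with the initial data of $z$, reaches $1$. Since $1/T_d=T_{d+1}=o(t)$, its speed is constant up to a factor $1+o(1)$, and $\tau-t'=(2/v+o(1))T_{d+1}$.

Lock $y_+$ on the negative side and $y_-$ on the positive side. This gives a $d$-system with $\beta=0$. Apply $(P_d)$ on $[t',\tau-T_d/4]$, with $s=1$ if $v\le1$ and $s=-1$ otherwise. On this interval, $z-\zeta$ and its derivative are smaller than any power of $1/t$. Hence $1-|z|\ge E_d/6$, while $|x_d|\le8E_d$. For small $\varepsilon$ this gives $\mp y_\pm\ge E_d$, so the locks have no effect.

*The rebound.* On $[\tau-T_d/4,\tau+T_d/4]$, remove these locks, lock $y_d$ on the side $s$, and apply $(P_{d-1})$. With the scales evaluated at $\tau$, set

$$u:=(t-\tau)/T_d,\qquad X:=x_d/E_d,\qquad Z:=(z-1)/E_d.$$

Since $E_d/\mu\to\infty$ and $T_d/t\to0$, the limiting equations are

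$$X''=-s+\mathbf 1_{\{Z>\varepsilon X\}},\qquad Z''=-\varepsilon^{-1}\mathbf 1_{\{Z>\varepsilon X\}},$$

with $(X,X',Z,Z')=(s,0,-v/4,v)$ at $u=-1/4$.

For small $\varepsilon$, the piecewise quadratic $C^1$ solution of this system enters $\{Z>\varepsilon X\}$ transversally at a time $u=\mathcal O(\varepsilon)$. It leaves transversally a time $\mathcal O(\varepsilon)$ later and does not return before $u=1/4$. The true rescaled solutions have bounded second derivatives, and each of their $C^1$ limits solves the limiting equations away from $\{Z=\varepsilon X\}$. By transversality, they are therefore within $o(1)$ of this solution in $C^1([-\frac14,\frac14])$.

While $Z>\varepsilon X$, the function $Z-\varepsilon X$ has constant second derivative, so its first derivative is exactly reversed between entry and exit. At both of these times, $X'=-s/4+\mathcal O(\varepsilon)$. Consequently, at $u=1/4$,

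$$Z'=-\Big(v+\frac{s\varepsilon}2\Big)+\mathcal O(\varepsilon^2),\qquad Z=-\frac14+\mathcal O(\varepsilon),$$

$$X=\frac{7s}8+\mathcal O(\varepsilon),\qquad X'=-\frac s2+\mathcal O(\varepsilon).$$

Throughout, $sX\ge3/4$, so the lock on $y_d$ has no effect. By the choice of $s$, the new normalized speed lies in $[1-\frac34\varepsilon,1+\frac34\varepsilon]$. Thus (22) holds at time $\tau+T_d/4$ with $-z$ in place of $z$.

The system is invariant under $(x,z)\mapsto(-x,-z)$, so the construction can be repeated indefinitely. Along the resulting solution, $x=\mathcal O(E_d)\to0$ and $|z|\le1+\mathcal O(E_d)$, while $z$ comes within $E_d$ of $1$ and of $-1$ alternately. ∎
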